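# On the Online Feasibility of Parallel Real-Time Tasks with Locks: An Eigenvalue Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel real-time tasks with locks are usually described by their total work, their longest path length, and the number and length of their requests to each resource. Existing analyses bound the blocking under particular request serving orders. We ask what *any* online scheduler can guarantee from these parameters. We show that the answer is governed by the largest eigenvalue $\rho$ of an explicit contention matrix.

Consider heavy implicit-deadline DAG tasks with non-nested locks. Assume that the critical-section length bounds are within a constant factor of each other, and that the parameters satisfy two mild consistency inequalities. Federated scheduling with a proportional-share spin lock schedules every online feasible task set at speed $O(1+\rho)$. Conversely, online feasibility implies $\rho=O(\log(2r)\log^3(2k))$, where each task accesses at most $r$ resources and each resource is accessed by at most $k$ tasks. This gives a polylogarithmic speedup factor against every online scheduler, for arbitrary periods and arbitrarily many requests per job. Unordered, FIFO-ordered and priority-ordered spin locks can require a speedup linear in the number of tasks.

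## 1 Introduction

A parallel real-time task competes for processors and for the locks that protect shared data. The first kind of competition is well understood. With implicit deadlines, total utilization and longest path lengths determine schedulability up to a constant factor in speed, and federated scheduling attains this factor [1].

Much less is known about locks. Dinh et al. [2] and Jiang et al. [3] analyzed spin locks under federated scheduling. They use only aggregate parameters, because the graph of a parallel program often unfolds at run time. Jiang et al. give response time bounds for three serving orders: unordered, FIFO-order and priority-order. When such a test rejects a task set, one cannot tell whether the cause is the analysis, the serving order, or the task set itself. Even for sequential tasks, speedup bounds for locking protocols typically need restrictions such as one critical section per job [4].

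In this paper we identify the amount of lock contention that no online scheduler can avoid. Let $u_{i,q}$ be the fraction of its deadline for which task $\tau_i$ may hold resource $\ell_q$. The *contention* $\rho$ of a task set is the largest eigenvalue of the matrix

$$M_{i,j}=\sum_q\sqrt{u_{i,q}\,u_{j,q}} .$$

Let $r$ and $k$ be as in the abstract. Let $\Lambda$ be the ratio between the largest and smallest critical-section length bounds, and let $\kappa\le\Lambda$ be the largest such ratio on a single resource. For non-nested locks we prove the following.

- **Sufficiency (Theorem 1 and Corollary 1).** We give a serving order, *share-order*, whose response time bound does not depend on the processor allocations of other tasks. Its best parameters are given by an eigenvector.
- **Necessity (Theorem 2).** Suppose that deadlines are implicit and the parameters satisfy the consistency condition (1) below. If any online scheduler meets all deadlines, then $\rho=O(\log(2\kappa)\log(2r)\log^3(2k\Lambda))$. The scheduler may be global, may suspend and migrate vertices, and may leave locks idle.
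- **Speedup (Theorem 4).** If the tasks are also heavy, as in [3], then share-order schedules every such task set on the same number of processors at speed
$$O\big(\kappa+\log(2\kappa)\log(2r)\log^3(2k\Lambda)\big).$$
When critical sections are sufficiently short relative to the periods, $\log^3(2k\Lambda)$ improves to $\log(2k)$.

The main contribution is the necessary condition. It applies to each individual task set, whereas the usual lower bounds on blocking exhibit one bad task set. We also show that the three classical orders can lose a linear factor (Proposition 1), and that no online scheduler has a polylogarithmic speedup factor against *clairvoyant* schedulers (Proposition 3).

## 2 Preliminary

### 2.1 Task Model

A task set consists of $n$ tasks $\tau_1,\dots,\tau_n$ executed on $m$ identical processors. Task $\tau_i$ releases jobs at least $T_i$ apart, each with relative deadline $D_i\le T_i$. Deadlines are *implicit* if $D_i=T_i$ for all $i$.

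Each job is a DAG of sequential vertices with a dummy head and tail of length zero. A vertex is *eligible* once its predecessors have finished. The DAG may differ from job to job. Its total execution time is at most $\mathcal C_i$ and its longest path has length at most $\mathcal L_i$, where $0<\mathcal L_i\le\mathcal C_i$. The utilization of $\tau_i$ is $U_i=\mathcal C_i/T_i$, and $\tau_i$ is *heavy* if $\mathcal C_i>D_i$. At *speed* $\sigma$, all execution times, including those of critical sections, are divided by $\sigma$.

### 2.2 Resource and Lock Model

Each resource $\ell_q$ is protected by a mutual exclusion lock. A critical section lies within one vertex, counts toward its execution time, and contains no other critical section. A job of $\tau_i$ issues at most $N_{i,q}$ requests to $\ell_q$, each of length at most $L_{i,q}$. Sums and maxima range over the pairs with $N_{i,q}\ge1$. A job sequence that respects all these bounds is *legal*.

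For a nonnegative task-by-resource matrix $w$, let $\rho(w)$ be the largest eigenvalue of $AA^{\mathsf T}$, where $A_{i,q}=\sqrt{w_{i,q}}$. This is the squared spectral norm of $A$. Hence $\rho(w)$ is nondecreasing in every entry, and $\rho(cw)=c\rho(w)$.

**Definition 1 (Contention).** The contention of a task set is $\rho=\rho(u)$, where $u_{i,q}=N_{i,q}L_{i,q}/D_i$.

With one resource, $\rho=\sum_i u_{i,1}$. With one task, $\rho=\sum_q u_{1,q}$. In general, $\rho$ can be much larger than every row sum and column sum of $u$. Table 1 lists the remaining parameters. We write $\log$ for the base-2 logarithm.

*Table 1. Notation.*

| Notation | Description |
|---|---|
| $r$ | largest number of resources accessed by one task |
| $k$ | largest number of tasks accessing one resource |
| $\Lambda$ | $\max_{i,q}L_{i,q}\,/\min_{i,q}L_{i,q}$ |
| $\kappa$ | $\max_q\max_{i,j}L_{j,q}/L_{i,q}$ |
| $B_{i,q}$ | $\max_{j\ne i}L_{j,q}$, or $0$ if only $\tau_i$ accesses $\ell_q$ |
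| $\beta$ | $\max_i\sum_q N_{i,q}B_{i,q}/D_i$ |

A task set is *consistent* if every task satisfies

$$\sum_q N_{i,q}L_{i,q}\le\mathcal C_i\qquad\text{and}\qquad\sum_q L_{i,q}\le\mathcal L_i .\tag{1}$$

That is, all declared requests fit into the total work, and one request to each resource fits on a path. All eight OpenMP programs measured in [3, Table 2] satisfy (1).

### 2.3 Scheduling Model

Our positive results use the model of [2], [3]. Task $\tau_i$ receives $m_i\ge1$ dedicated processors and is scheduled on them by any work-conserving algorithm. A vertex spins and holds locks non-preemptively. A released lock passes at once to a waiting request chosen by the serving order, before any successor of the releasing vertex starts.

Our necessary condition applies to a much larger class. An *online scheduler* is any deterministic rule for assigning processors and locks that depends only on the task parameters and the past. It sees a vertex when the vertex becomes eligible, and learns its execution time when it finishes. It must respect precedence and mutual exclusion, and is otherwise unrestricted. A task set is *online feasible* if some online scheduler meets all deadlines of every legal job sequence on $m$ unit-speed processors.

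### 2.4 Remark

Online feasibility is the natural benchmark when only the parameters above are known, since a guarantee must then cover every legal job sequence. If the graphs and the positions of the requests are known in advance, better schedules may exist, and our necessary condition makes no claim about that setting.

## 3 Discussion of Existing Techniques

We first show that no refinement of the blocking analysis can make the three orders of [3] nearly optimal.

Call a task set *standard* if $L_{i,q}=1$, $\mathcal L_i=D_i=T_i$, $\mathcal C_i=2T_i$ and $m=2n$. By Lemma 2 and Theorem 1 below, share-order with $m_i=2$ schedules a standard task set at speed $3/2+\rho+\beta$.

**Proposition 1.** *For each of unordered, FIFO-order and priority-order, there are consistent standard task sets with arbitrarily large $n$ that share-order schedules at speed $3$, but for which the given order needs speed $\Omega(n)$. This holds for every processor allocation and every assignment of distinct task priorities, even if each resource has its own assignment.*

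*Proof.* A legal job may run shorter than its bounds. A deadline miss at one speed can therefore be reproduced at every lower speed.

*FIFO-order and unordered.* Take one resource and $N_{i,1}=1$ for all $i$. Let $T_1=2$, and $T_i=2n$ for $i>1$. Then $\rho\le1$ and $\beta\le1/2$. Let all other tasks issue their requests at time $0$, and release $\tau_1$ half a critical section later. At speed $\sigma$ its response time is $(n-1/2)/\sigma$, which exceeds $2$ for $\sigma=(n-1)/2$. An unordered lock may produce the same schedule.

*Priority-order.* Take an even number $r\ge4$ of resources. Each resource has two *short* tasks that access only this resource, with period $8r$ and $2r$ requests. There are also two *long* tasks, with period $8r^3$ and $2r^2$ requests to every resource. Thus $n=2r+2$ and $\beta=1/4$. Lemma 2 with all shares equal to $1/4$ gives $\rho\le1$.

Let the speed be $r/4$, and take one critical section as the time unit. The short period becomes $2r^2$ and the long period becomes $2r^4$. Two jobs that each execute an equally long chain of requests to one resource, starting together, pass the lock back and forth. They exclude all lower priorities until both chains end.

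Suppose both long tasks outrank a short task on some resource. They can exclude it for $4r^2$ time units, so it misses a deadline.

Otherwise, on every resource some long task is below both short tasks. One long task is then in this position on at least $r/2$ resources. The short tasks of such a resource can hold it for $4r$ consecutive time units in each period. Stagger the releases on $r/2$ of these resources so that their bursts tile the time line. Release the long task one unit into the first burst, as a chain of $r^3$ requests that visits these resources cyclically. Every request arrives one unit into a burst and finishes one unit after that burst ends. The job takes $4r\cdot r^3>2r^4$ time units. ∎

FIFO-order cannot favor urgent tasks, and priority-order favors them without limit. This suggests giving each task a fixed fraction of each lock.

## 4 Preparation

This section presents three tools. The first is the argument of Graham [5], applied to the time in which a job does not spin. Let

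$$G_i=\mathcal L_i+\frac{\mathcal C_i-\mathcal L_i}{m_i}.$$

**Lemma 1.** *Under federated scheduling, let a job $J$ of $\tau_i$ be released after all earlier jobs of $\tau_i$ have finished. The total time during which $J$ is pending and none of its vertices spins is at most $G_i$.*

*Proof.* Divide this time into a part $t_1$ in which one of the $m_i$ processors is idle and a part $t_2$ in which none is. In the first part every eligible vertex executes, so the longest remaining path shrinks at unit rate. Hence $t_1\le\mathcal L_i$. Also $t_1+m_it_2\le\mathcal C_i$. Therefore $t_1+t_2\le t_1+(\mathcal C_i-t_1)/m_i\le G_i$. ∎

*Shares* are numbers $\phi_{i,q}>0$, one for each accessed pair, with $\sum_i\phi_{i,q}\le1$ for every $q$. The second tool is a form of the classical Schur test and its converse [6].

**Lemma 2.** *Let $w$ be positive on the accessed pairs and zero elsewhere. Then*

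$$\min_{\phi}\ \max_i\ \sum_q\frac{w_{i,q}}{\phi_{i,q}}=\rho(w).$$

*Proof.* Let $A_{i,q}=\sqrt{w_{i,q}}$ and $M=AA^{\mathsf T}$. For a positive vector $v$, define

$$\phi_{i,q}=\frac{A_{i,q}v_i}{\sum_jA_{j,q}v_j},\qquad\text{so that}\qquad\sum_q\frac{w_{i,q}}{\phi_{i,q}}=\frac{(Mv)_i}{v_i}.\tag{2}$$

The Perron–Frobenius theorem, applied to each irreducible block of $M$, gives a positive $v$ with $Mv\le\rho(w)v$. This proves one inequality.

For the other, let $v\ge0$ be a unit eigenvector for $\rho(w)$. By Cauchy–Schwarz, any shares satisfy

$$\sum_iv_i^2\sum_q\frac{w_{i,q}}{\phi_{i,q}}\ \ge\ \sum_q\Big(\sum_iv_iA_{i,q}\Big)^2=\rho(w).\qquad∎$$

The third tool will let an adversary crowd many jobs onto few locks. It adapts the local search and potential arguments of dynamic set cover [7], [8].

**Definition 2 (Assignment).** An assignment has finitely many *sites* $s$, with costs $\gamma_s>0$, and a changing set of at most $n$ *clients*. Each client has a set of sites called its *options*, and one site called its *home*. The home need not be a current option. At most $k$ clients at a time have a given site as their home or as an option.

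Let $n_s$ be the number of clients with home $s$. Site $s$ is *occupied* if $n_s>0$, and each of these clients has *price* $\gamma_s/n_s$.

A *move* chooses a site $s$ and a nonempty set $Q$ of clients, each having $s$ as an option and price at least $8\gamma_s/|Q|$. It makes $s$ the home of every client in $Q$, which counts as one *relocation* of each. The assignment is *stable* if no move is possible.

**Lemma 3.**

*(a) Let the assignment be stable. Suppose that numbers $f_s\ge0$ sum to at least $\eta>0$ over the options of each client. Then*
$$\sum_{s\ \mathrm{occupied}}\gamma_s\le\frac{8(1+\ln k)}{\eta}\sum_sf_s\gamma_s .$$

*(b) Suppose that the costs differ by a factor of at most $\Gamma$. Starting without clients, perform any sequence of insertions, removals, changes of options and moves. If it contains $R$ removals, it contains at most $(1+\ln(k\Gamma))(n+R)$ relocations. In particular, repeated moves reach a stable assignment.*

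*Proof.* (a) Fix $s$, and sort the clients having $s$ as an option by decreasing price. The $j$-th price is below $8\gamma_s/j$, since otherwise the first $j$ clients could move. These prices therefore sum to at most $8(1+\ln k)\gamma_s$. Multiply by $f_s$ and sum over $s$. Each client's price is counted with coefficient at least $\eta$, and the sum of all prices equals the total cost of the occupied sites.

(b) Scale the costs into $[1/\Gamma,1]$. Let $h_s(t)=t\ln(t/\gamma_s)$ with $h_s(0)=0$, and let $\Phi=\sum_sh_s(n_s)$. Then $0\le\Phi\le n\ln(k\Gamma)$. We use the inequalities

$$h_s(t)-h_s(t-1)\le1+\ln(t/\gamma_s),\qquad h_s(t+j)-h_s(t)\ge j\ln(j/\gamma_s).$$

They show that an insertion does not decrease $\Phi$, and that a removal decreases it by at most $1+\ln(k\Gamma)$. Changes of options do not affect $\Phi$.

Carry out a move of $Q$ to $s$ by first withdrawing its members one at a time. Withdrawing a member whose price before the move was $P$ decreases $\Phi$ by at most $1-\ln P\le1+\ln(|Q|/(8\gamma_s))$. Placing all members at $s$ increases $\Phi$ by at least $|Q|\ln(|Q|/\gamma_s)$. The net increase is at least $(\ln8-1)|Q|\ge|Q|$. Summing over the sequence proves the claim. ∎

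## 5 Blocking Analysis

We first bound the blocking under share-order. We then show that no online scheduler can tolerate much more contention.

### 5.1 Share-Order

Fix shares $\phi$. For each accessed pair, keep a clock $d_{i,q}$, initially $0$. When $\tau_i$ issues a request to $\ell_q$ at time $t$, set

$$d_{i,q}\leftarrow\max\{t,d_{i,q}\}+L_{i,q}/\phi_{i,q}.$$

The new value $d$ is the *stamp* of the request, and $[d-L_{i,q}/\phi_{i,q},\,d)$ is its *slot*. A free lock is granted to a waiting request with the smallest stamp. Slots of the same pair are disjoint, and no slot starts before its request is issued.

This is the stamping rule of VirtualClock [9] and of the total bandwidth server [10], applied to each lock. The next lemma is the usual delay guarantee for such rules.

**Lemma 4.** *A request of $\tau_i$ to $\ell_q$ with stamp $d$ finishes by time $d+B_{i,q}$.*

*Proof.* Only finitely many requests have stamps at most $d$, so the request finishes, say at time $f$. Let $[t_0,f)$ be the longest interval ending at $f$ throughout which $\ell_q$ is held by requests with stamps at most $d$.

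If the lock is free just before $t_0$, let $t_1=t_0$. Otherwise it is held by a request $Y$ with stamp above $d$, and we let $t_1$ be the time at which $Y$ was granted. In both cases, every request served in $[t_0,f)$ was issued no earlier than $t_1$. In the second case our request was issued after $Y$ and has a smaller stamp, so $Y$ belongs to another task. Thus $t_0-t_1\le B_{i,q}$.

The requests of a task $\tau_j$ served in $[t_0,f)$ have disjoint slots inside $[t_1,d)$. Their total length is therefore at most $\phi_{j,q}(d-t_1)$. Summing over $j$ gives $f-t_0\le d-t_1$, and hence $f\le d+B_{i,q}$. ∎

**Theorem 1.** *In share-order, let*
$$W_i=\sum_qN_{i,q}\Big(\frac{L_{i,q}}{\phi_{i,q}}+B_{i,q}\Big).$$
*If $G_i+W_i\le D_i$, then every job of $\tau_i$ has response time at most $G_i+W_i$.*

*Proof.* We use induction over the jobs of $\tau_i$. Let $J$ be released at $t_J$. Assume that all earlier jobs have finished by $t_J$ and that all their stamps are at most $t_J$.

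Extend the slot of each request of $J$ to $\ell_q$ to the right by $B_{i,q}$. Let $Z$ be the union of the extended slots over all resources. Its length is at most $W_i$.

If a request of $J$ is issued at $t$ with stamp $d$, then $[t,d)$ is covered by slots of $J$. Indeed, either its slot starts at $t$, or it starts at the stamp of the preceding request of the same pair. In the latter case that stamp exceeds $t\ge t_J$, so the preceding request belongs to $J$, and we repeat the argument. By Lemma 4, vertices of $J$ therefore spin only during $Z$.

Let $e$ be the maximum of the finish time of $J$ and all its stamps. The interval from the finish time to $e$ also lies in $Z$. Lemma 1 now gives $e-t_J\le G_i+W_i\le T_i$. This proves the bound and the induction hypothesis for the next job. ∎

**Corollary 1.** *Fix the allocations $m_i$, and suppose that $E_i=D_i-G_i-\sum_qN_{i,q}B_{i,q}>0$ for all $i$. There are shares for which all tasks pass the test of Theorem 1 if and only if $\rho(w)\le1$, where $w_{i,q}=N_{i,q}L_{i,q}/E_i$.*

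*Proof.* The test reads $\sum_qw_{i,q}/\phi_{i,q}\le1$ for all $i$. Apply Lemma 2. ∎

One eigenvector thus replaces the search over priority assignments. Moreover, $W_i$ does not depend on any allocation, so the cyclic dependency met in [3] for FIFO-order does not arise.

### 5.2 Arbitrary Online Schedulers

In this subsection and the next, the task set is consistent, has implicit deadlines, and is online feasible. We fix a scheduler that meets all deadlines and assume $\rho>0$.

An adversary releases the jobs of $\tau_i$ at times $0,T_i,2T_i,\dots$ and builds them while observing the schedule. Since the scheduler is deterministic and online, it behaves identically on the resulting fixed job sequence.

We will assign a *value* to completed lock work. Meeting deadlines forces the scheduler to collect value at rate at least $1/4$. By crowding the jobs onto few locks, the adversary keeps the rate below a polylogarithmic multiple of $1/\rho$. The difficulty is that jobs exhaust their requests to each resource, and a waiting request cannot be withdrawn.

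**Steps.** For each accessed pair, let $p_{i,q}$ be the largest number of the form $2^j$, $j\in\mathbb Z$, that is at most $L_{i,q}/2$. Define

$$\nu_{i,q}=\max\{1,\lfloor N_{i,q}/2\rfloor\},\qquad a_{i,q}=\nu_{i,q}\,p_{i,q}/T_i,\qquad\alpha=\rho(a).$$

Since $p_{i,q}>L_{i,q}/4$ and $\nu_{i,q}\ge N_{i,q}/3$, we have $u\le12a$ and

$$\rho\le12\alpha.\tag{3}$$

A *step* of $\tau_i$ on $\ell_q$ consists of one or two vertices, each of which is a single critical section on $\ell_q$.

- If $N_{i,q}=1$, it is one vertex of length $p_{i,q}$, called the *link*.
- If $N_{i,q}\ge2$, it is two vertices that become eligible together. The one that obtains the lock first is given length $(1-1/N_{i,q})p_{i,q}$ and precedes only the tail. The other is the link and has length $p_{i,q}/N_{i,q}$.

The vertices of the next step are the successors of the link. A step is *issued* when its vertices become eligible, and *completes* when its link finishes. Thus a job performs one step at a time, each step executes on its resource for exactly $p_{i,q}$, and the next resource can be chosen when the step completes.

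**Lemma 5.** *A job of $\tau_i$ with at most $\nu_{i,q}$ steps on each $\ell_q$ is legal. Moreover, all row sums and column sums of $a$ are at most $1$, and $\beta\le12\kappa$.*

*Proof.* The job issues at most $N_{i,q}$ requests to $\ell_q$, each shorter than $L_{i,q}$. By (1), its work is at most $\mathcal C_i$. Its links on $\ell_q$ have total length at most $L_{i,q}/2$. A path contains links and at most one other nondummy vertex, so its length is at most $\frac12\sum_qL_{i,q}+\frac12\max_qL_{i,q}\le\mathcal L_i$.

Now let every job perform all its steps. The steps of one job are sequential, so $\sum_qa_{i,q}\le1$. The steps on one resource are mutually exclusive, so $\sum_ia_{i,q}\le1$. Finally, $\beta\le\kappa\max_i\sum_qu_{i,q}\le12\kappa$. ∎

**Values.** Let $A_{i,q}=\sqrt{a_{i,q}}$. Restrict attention to an irreducible block of $AA^{\mathsf T}$ with eigenvalue $\alpha$, and to the resources accessed by its tasks. All other tasks release empty jobs.

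Let $v>0$ be the unit Perron vector of this block, and let $z=A^{\mathsf T}v/\sqrt\alpha$. Then $z>0$, $\|z\|=1$ and $Az=\sqrt\alpha\,v$. Define

$$\mu_{i,q}=\frac{v_iA_{i,q}z_q}{\sqrt\alpha},\qquad x_{i,q}=\frac{\mu_{i,q}}{v_i^2},\qquad y_{i,q}=\frac{\mu_{i,q}}{z_q^2}.$$

These satisfy $\sum_qx_{i,q}=1$, $\sum_iy_{i,q}=1$ and $\sum_{i,q}\mu_{i,q}=1$. For task $\tau_i$, the *weight* of a set of resources is the sum of their $x_{i,q}$.

The *value* of a step of $\tau_i$ on $\ell_q$ is $V_{i,q}=\mu_{i,q}T_i/\nu_{i,q}$. Using $\mu_{i,q}^2=v_i^2z_q^2a_{i,q}/\alpha$, we obtain

$$\nu_{i,q}V_{i,q}=v_i^2T_i\,x_{i,q},\qquad\frac{V_{i,q}}{p_{i,q}}=\frac{\mu_{i,q}}{a_{i,q}}=\frac{z_q^2}{\alpha x_{i,q}}=\frac{v_i^2}{\alpha y_{i,q}}.\tag{4}$$

Fix $\varepsilon\in(0,1]$. A pair $(i,q)$ is *kept* if

$$\frac1{6r}\le x_{i,q}\le\varepsilon\qquad\text{and}\qquad y_{i,q}\ge\frac1{6k}.$$

The adversary uses only kept pairs. Let $X_i$ be the weight of the resources kept for $\tau_i$.

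**Lemma 6.** *If $\alpha\ge6/\varepsilon$, then $\sum_iv_i^2X_i\ge1/2$.*

*Proof.* The left side is the total $\mu$-mass of the kept pairs. Pairs with $x_{i,q}<1/(6r)$ have mass at most $\sum_iv_i^2/6=1/6$. Pairs with $y_{i,q}<1/(6k)$ have mass at most $\sum_qz_q^2/6=1/6$. By (4) and Lemma 5, pairs with $x_{i,q}>\varepsilon$ have mass at most

$$\sum_q\frac{z_q^2}{\alpha\varepsilon}\sum_ia_{i,q}\le\frac1{\alpha\varepsilon}\le\frac16.\qquad∎$$

**Sites.** The *class* of a kept pair is $c=\lfloor\log V_{i,q}\rfloor$, and its *site* is the triple $(q,p_{i,q},c)$. A step inherits the class and site of its pair. For a site $s=(q,p,c)$, let

$$\gamma_s=\frac{2^{c+1}}{p},\qquad f_s=\frac{2z_q^2}{\alpha\gamma_s}.$$

We also define

$$S=(2+\log\kappa)(2+\log(6r)),\qquad K=2+\log(12k\Lambda),\qquad H=\lceil1+\ln(2k\Lambda)\rceil.$$

**Lemma 7.**

*(a) A kept pair with site $s$ satisfies $V_{i,q}\le\gamma_sp_{i,q}$ and $x_{i,q}\le f_s$.*

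*(b) $\sum_sf_s\gamma_s\le2S/\alpha$.*

*(c) The kept pairs of one task belong to at most $K$ classes.*

*(d) The costs of the sites of one class differ by a factor of at most $2\Lambda$.*

*Proof.* Part (a) follows from $2^c\le V_{i,q}<2^{c+1}$ and (4).

For (b), fix $q$. The lengths $p_{i,q}$ take at most $2+\log\kappa$ values. For each such length $p$, the values $V_{i,q}=pz_q^2/(\alpha x_{i,q})$ differ by a factor of at most $6r$. Hence $\ell_q$ has at most $S$ sites, and each contributes $2z_q^2/\alpha$.

All lengths $p_{i,q}$ differ by a factor of at most $2\Lambda$, which gives (d). For fixed $i$, the values $V_{i,q}=p_{i,q}v_i^2/(\alpha y_{i,q})$ therefore differ by a factor of at most $12k\Lambda$, which gives (c). ∎

At most one step of a site executes at any time. By Lemma 7(a), if a family of steps completes by time $t$, and each executes only while its site is occupied, then

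$$\text{total value of the family}\ \le\int_0^t\ \sum_{s\text{ occupied at }t'}\gamma_s\ dt'.\tag{5}$$

**The adversary.** Set $\varepsilon=1/(16KH)$ and assume $\alpha\ge6/\varepsilon$. The adversary maintains one assignment for each class, on the sites of that class, with jobs as clients. Since deadlines are met, each task has at most one client at a time, as Definition 2 requires.

Resource $\ell_q$ is *open* for a job of $\tau_i$ if $(i,q)$ is kept and the job has issued fewer than $\nu_{i,q}$ steps on it. The steps of a job are grouped into *runs* by the following rules.

1. **Starting a run.** This rule applies when the job is released and whenever one of its runs ends. If its open resources have weight below $1/4$, the job ends. Otherwise choose a class $c$ whose open resources have weight at least $1/(4K)$, which exists by Lemma 7(c). Insert the job into the assignment of class $c$. Throughout the run, its options are the sites of its currently open resources of class $c$. Choose any option as its home and issue a step there.
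2. **Completing a step.** The step is *clean* if the job has not been relocated since the step was issued, and *stale* otherwise. If it is clean, or is the $2H$-th step of the run, remove the client and end the run. Otherwise issue the next step at the current home.
3. **Stabilizing.** After each application of these rules, perform moves until all assignments are stable.

A relocation does not affect the pending step. It only determines where the next step goes. Rule 2 is well defined: after a stale step, the current home was an option at the last relocation, and the job has issued no step since. Hence steps are issued only on open resources, and all jobs are legal.

Let $\mathrm{val}(t)$ be the total value of the steps completed by time $t$. Below, $c_0$ and $c_1$ depend on the task set but not on $t$.

**Lemma 8.** $\mathrm{val}(t)\ge t/4-c_0$.

*Proof.* When a job of $\tau_i$ ends, it has completed all $\nu_{i,q}$ steps on a set of resources of weight at least $X_i-1/4$. By (4), its value is at least $v_i^2T_i\max\{X_i-1/4,\,0\}$. At least $t/T_i-1$ jobs of $\tau_i$ have ended by time $t$. Summing over $i$ and using Lemma 6 proves the claim. ∎

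**Lemma 9.** $\mathrm{val}(t)\le\dfrac{128(1+4H)KHS}{\alpha}\,t+c_1$.

*Proof.* We first bound the value of the clean steps. A run issues at most $2H$ steps. Each closes at most one resource, whose weight is at most $\varepsilon$. So the options of a client always correspond to resources of weight at least

$$\frac1{4K}-2H\varepsilon=\frac1{8K}.$$

Since $x_{i,q}\le f_s$, Lemma 3(a) applies to every class with $\eta=1/(8K)$. Sum over the classes and use Lemma 7(b). The occupied sites then have total cost at most $128KHS/\alpha$ at all times.

The site of a clean step is the home of its job from issue to completion. By (5), the clean steps completed by $t$ have total value at most $128KHS\,t/\alpha$.

We now charge the stale steps to the clean ones. Fix a class $c$, and let $n_{\rm cl}$ and $n_{\rm st}$ count its clean and stale steps completed by $t$. Every stale step contains a relocation of its job, and different stale steps contain different relocations. Every removal ends a run that has either a clean step or $2H$ stale steps. Lemmas 3(b) and 7(d) give

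$$n_{\rm st}\le H\Big(n+n_{\rm cl}+\frac{n_{\rm st}}{2H}\Big),\qquad\text{so}\qquad n_{\rm st}\le2H(n+n_{\rm cl}).$$

All values in the class lie in $[2^c,2^{c+1})$. Its stale value is therefore at most $4H$ times its clean value, plus $4Hn2^c$. Summing over the finitely many classes proves the lemma. ∎

**Theorem 2.** *Every consistent, online feasible task set with implicit deadlines satisfies $\beta\le12\kappa$ and*
$$\rho=O\big(\log(2\kappa)\,\log(2r)\,\log^3(2k\Lambda)\big).$$
*The implied constant is absolute. In particular, it does not depend on $m$.*

*Proof.* The bound on $\beta$ is in Lemma 5. Either $\alpha<6/\varepsilon=96KH$, or Lemmas 8 and 9 apply. In the latter case, letting $t\to\infty$ gives $\alpha\le512(1+4H)KHS$. The claim follows from (3). ∎

### 5.3 Short Critical Sections

When critical sections are short, the adversary can afford to redirect all jobs at regular intervals. This saves two logarithmic factors. Let $L_{\max}=\max_{i,q}L_{i,q}$.

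**Theorem 3.** *Under the assumptions of Theorem 2, suppose also that $k^2rL_{\max}\le\min_iT_i$. Then*
$$\rho=O\big(\log(2\kappa)\,\log(2r)\,\log(2k)\big).$$

*Proof.* We may assume $\alpha\ge288$. Use the steps, values and sites above with $\varepsilon=1$. Let $p^*=\max p_{i,q}\le L_{\max}/2$, and divide time into epochs of length $\Delta=6kp^*$. By (4), every kept pair satisfies

$$V_{i,q}/p_{i,q}\le6kv_i^2/\alpha.\tag{6}$$

A kept resource is *ample* for a job if the job's unissued steps on it have total length at least $2\Delta$. At the start of each epoch, every job whose ample resources have weight below $1/4$ is *retired*: it issues no further step. A task for which this condition already holds before the first step releases only empty jobs, which we regard as retired.

At the start of the epoch, create one client for every other task. It represents the current job if that job exists and is not retired, and the next job otherwise. Its options are the sites of that job's ample resources. Compute a single stable assignment on all sites.

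During the epoch, the represented job issues all its steps at its home, one after another. These steps have total length at most $\Delta+p^*\le2\Delta$, so the job is legal. A job ends only after retirement, so no other job of the task issues a step in this epoch.

*Value collected.* Apply Lemma 3(a) with $\eta=1/4$, Lemma 7 and (5). The steps issued and completed within one epoch have total value at most $64S(1+\ln k)\Delta/\alpha$. Every other step is in progress at an epoch boundary. There is at most one such step per task at each boundary, and by (6) their total value is at most $6kp^*/\alpha=\Delta/\alpha$. The long-run rate of value is thus at most $(1+64S(1+\ln k))/\alpha$.

*Value required.* When a job of $\tau_i$ is retired, its kept resources that are not ample have weight at least $X_i-1/4$. On each of them, the unissued steps have total length below $2\Delta$. By (4) and (6), the value of the job is at least

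$$v_i^2T_i\Big(X_i-\frac14\Big)-r\cdot2\Delta\cdot\frac{6kv_i^2}{\alpha}\ \ge\ v_i^2T_i\Big(X_i-\frac14-\frac{36}{\alpha}\Big)\ \ge\ v_i^2T_i\Big(X_i-\frac38\Big).$$

By Lemma 6, the long-run rate is at least $1/8$. Hence $\alpha\le8(1+64S(1+\ln k))$, and (3) completes the proof. ∎

### 5.4 Processor Partitioning and Speedup

Algorithm 1 computes the allocation and the shares. If no resource is accessed, only its first line is needed.

> **Algorithm 1.** Processor partitioning and shares for share-order.
>
> 1. Assign $m_i=\lfloor U_i\rfloor$ processors to each task $\tau_i$.
> 2. Choose a rational matrix $\tilde A$ with $\sqrt{u_{i,q}}\le\tilde A_{i,q}\le1.1\sqrt{u_{i,q}}$.
> 3. Choose a rational $\theta\in(\tilde\rho,\,1.5\tilde\rho]$, where $\tilde\rho$ is the largest eigenvalue of $\tilde A\tilde A^{\mathsf T}$.
> 4. Solve $(\theta I-\tilde A\tilde A^{\mathsf T})v=\mathbf 1$.
> 5. Set $\phi_{i,q}=\tilde A_{i,q}v_i/\sum_j\tilde A_{j,q}v_j$.

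For rational parameters this takes polynomial time. Line 3 can be done by binary search with a test for positive definiteness.

**Theorem 4.** *Let a consistent set of heavy implicit-deadline tasks with non-nested locks be online feasible on $m$ unit-speed processors. Then federated scheduling with share-order spin locks, configured by Algorithm 1, meets all deadlines on $m$ processors of speed*
$$\sigma=3+2\rho+\beta=O\big(\kappa+\log(2\kappa)\log(2r)\log^3(2k\Lambda)\big).$$
*If also $k^2rL_{\max}\le\min_iT_i$, then $\sigma=O(\kappa+\log(2\kappa)\log(2r)\log(2k))$.*

*Proof.* Jobs without requests are legal, so online feasibility implies $\mathcal L_i\le T_i$ and $\sum_iU_i\le m$. Hence $\sum_im_i\le m$. Since $U_i>1$, we have $m_i\ge U_i/2$, and so $G_i\le3T_i$ at unit speed.

As $\theta>\tilde\rho$, the Neumann series of $(\theta I-\tilde A\tilde A^{\mathsf T})^{-1}$ converges and shows that $v>0$. Also $\tilde A\tilde A^{\mathsf T}v\le\theta v$. By (2),

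$$\sum_q\frac{u_{i,q}}{\phi_{i,q}}\le\sum_q\frac{\tilde A_{i,q}^2}{\phi_{i,q}}\le\theta\le1.5\cdot1.21\,\rho\le2\rho.$$

Therefore $G_i+W_i\le(3+2\rho+\beta)T_i$ at unit speed. At speed $\sigma$, with stamps computed from the scaled lengths, the left side is divided by $\sigma$, and Theorem 1 applies. Theorems 2 and 3 give the estimates for $\sigma$. ∎

## 6 Evaluations

We evaluate the results analytically through two questions. The first is whether the logarithmic factors in Theorem 2 can all be removed.

**Proposition 2.** *There are consistent, online feasible task sets with implicit deadlines, $\Lambda=1$ and $\rho=\Omega(\log r)$.*

*Proof.* Take a standard task set with $r=2^h$ resources and common period $T=r$. For each level $j=0,\dots,h$, partition the resources into blocks of size $2^j$. Each block has one task, which issues $2^{h-j}$ requests to every resource in the block.

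Let $A_{i,q}=\sqrt{u_{i,q}}$, and let $v_i=2^{j/2}$ for a task of level $j$. Then $\|A^{\mathsf T}v\|^2=r(h+1)^2$ and $\|v\|^2=r(h+1)$. Hence $\rho\ge h+1$.

Use $m_i=2$, speed $6$, and priority-order with higher levels first. Consider a first job to miss its deadline, and let $j$ be its level. Its window meets at most two jobs of every other task. While it spins for a given resource, the lock is held by one of the following:

- one of its own $2^{h-j}$ requests;
- one of at most $2\sum_{j'>j}2^{h-j'}\le2\cdot2^{h-j}$ higher-priority requests;
- a lower-priority request granted while the job was not waiting, of which there is at most one per request of the job.

Over its $2^j$ resources, the job therefore spins for at most $4T/6$. By Lemma 1, the rest of its window has length at most $1.5T/6$. The sum is below $T$, a contradiction.

Dividing all execution parameters by $6$ gives an online feasible task set with $\rho\ge(h+1)/6$. ∎

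The second question is whether the benchmark can be strengthened to clairvoyant schedulers, which know the whole job sequence. We use the theorem of Leighton, Maggs and Rao [11]. Suppose that jobs are chains of at most $d$ unit operations, no job uses a machine twice, and each machine receives at most $c$ operations. Then there is a schedule of length $O(c+d)$.

**Proposition 3.** *There are consistent standard task sets for which every legal job sequence has a clairvoyant schedule at speed $O(1)$, while every online scheduler needs speed $\Omega(n/\log^4n)$.*

*Proof.* Take $n$ tasks and $n$ resources, with $N_{i,q}=1$ and $T_i=n$. Then $\rho=n$. If an online scheduler succeeds at speed $\sigma$, Theorem 2 applied to the scaled task set gives $n/\sigma=O(\log^4n)$.

A clairvoyant scheduler executes each job sequentially, in a topological order, on a processor of its own task. It pads every critical section and every maximal noncritical segment to an integer length, and regards each noncritical unit as an operation on a private machine. For a batch with at most one job per task, this gives $d\le4n+1$ and $c\le n$. Such a batch takes time $O(n)$ at unit speed. At a sufficiently large constant speed, the jobs released in each window of length $n/2$ can thus be executed within the next window. ∎

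## 7 Related Work

Federated scheduling of independent DAG tasks was analyzed by Li et al. [1]. Chen [12] showed that it has no constant speedup factor for constrained deadlines, even without locks.

The closest works are those of Dinh et al. [2] and Jiang et al. [3], from which we take the task and lock model. Suspension-based and distributed protocols for parallel tasks appear in [13], [14]. These papers give sufficient tests for particular protocols. To our knowledge, no earlier work gives a necessary condition that matches such a test within a polylogarithmic factor for multiple resources and multiple requests per job.

For sequential tasks, Brandenburg and Anderson [15] established asymptotically optimal bounds on priority-inversion blocking. Their notion of optimality concerns the worst case over task sets. Constant speedup factors are known for restricted request patterns, for example through resource-oriented partitioning [16] and dependency graphs [17]. Agrawal et al. [18] prove speed bounds for a variant of EDF. Those speedup results use a clairvoyant benchmark, against which Proposition 3 rules out even a polylogarithmic factor in the present model.

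Leighton et al. [11] also constructed particular networks on which a class of deterministic online rules performs poorly. Haeupler et al. [19] obtained polylogarithmically competitive deterministic local scheduling when routes come from a known family of polynomial size. In our setting the possible request sequences are exponentially many, and the lower bound holds for each given demand matrix.

The stamping rule [9], [10], the Schur test [6] and the local search behind Lemma 3 [7], [8] are existing ideas. The new part is the connection between the eigenvalue and online feasibility, and in particular the adversaries of Sections 5.2 and 5.3.

## 8 Conclusions

For consistent sets of heavy implicit-deadline tasks with non-nested critical sections of comparable lengths, three quantities determine online feasibility up to a polylogarithmic speedup: total utilization, longest path lengths, and the contention $\rho$. Federated scheduling with share-order spin locks attains this guarantee, while unordered, FIFO-ordered and priority-ordered locks do not.

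We have not determined the exact power of the logarithm, which for bounded $\Lambda$ lies between one and four in Theorem 2. We also leave open whether the additive term $\kappa$ can be avoided, and whether a similar criterion exists for nested locks or for light tasks that share processors. Implementation overheads and average-case performance were not studied.
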